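\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Weak Sharp Minima and Finite Termination of the Proximal Point Method: a Proof by Two Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Bento and Cruz Neto that the proximal point method terminates finitely for a convex function with weak sharp minima on a Hadamard manifold. The proof compares each iterate with two points of one geodesic segment, and uses no subgradients, slopes, limits or curvature.
\end{abstract}

\section{Introduction}
Let $M$ be a complete Riemannian manifold with distance $d$, and let $f:M\to\mathbb{R}$ be convex. We are concerned with the problem
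\begin{equation}\label{eq:P}
\min_{p\in M} f(p),
\end{equation}
whose solution set we call $U$. Given $p^0\in M$ and positive numbers $\lambda_k$, the proximal point method chooses
\begin{equation}\label{eq:prox}
p^{k+1}\in\argmin_{p\in M}\left\{f(p)+\lambda_k d^2(p,p^k)\right\},\qquad k=0,1,\dots
\end{equation}
Its convergence on Hadamard manifolds is due to Ferreira and Oliveira \cite{FO}.

In linear spaces, finite termination goes back to Rockafellar \cite{Rock} for a sharp minimizer and to Ferris \cite{Ferris} for a set of weak sharp minimizers; see also \cite{BF}. Bento and Cruz Neto \cite{BC} proved it on Hadamard manifolds, when $U$ is a set of weak sharp minimizers with modulus $\alpha>0$ and $0<\lambda_-\le\lambda_k\le\lambda_+$. They use the subdifferential optimality condition for \eqref{eq:prox}, the monotonicity of the subdifferential, the variational inequality for projections, and the normal cone characterization of weak sharp minima of Li et al.\ \cite{LMWY}. Later results for vector fields and variational inequalities are in \cite{WLLY,Nguyen}.

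The shortest earlier argument that we know has three steps:
\begin{itemize}
\item[a)] $f$ has a subgradient of norm $2\lambda_k d(p^{k+1},p^k)$ at $p^{k+1}$;
\item[b)] outside $U$, all subgradients have norm at least $\alpha$;
\item[c)] a long step forces a large decrease of $f$.
\end{itemize}
Euclidean versions are in Grimmer \cite[Lemma A.2]{Grimmer} and, for a) and b), in P\u{a}tra\c{s}cu and Irofti \cite[Section 2]{PI}. The metric framework of Lewis and Tian \cite[Sections 3 and 5]{LT} replaces subgradients by the slope. In either form one introduces a first-order object and bounds it from both sides, and step a) requires subdifferential calculus or a passage to the limit.

The proof given here removes the first-order object, and with it steps a) and b). We substitute two explicit points into \eqref{eq:prox}. The solution nearest to $p^k$ shows that, unless $p^{k+1}\in U$, there is room to walk a distance $\alpha/(2\lambda_k)$ from $p^k$ towards $U$. The end point of this walk shows that $f$ drops by at least $\alpha^2/(4\lambda_k)$. The proof also bounds the number of iterations, and it needs neither the lower bound $\lambda_-$ nor the Hadamard hypothesis.

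Both comparisons have Euclidean antecedents. That a single proximal step reaches $U$ when $\lambda_k$ is small relative to the distance from $U$ is known; see \cite{Ferris} and \cite[Section 3]{PI}. Here we obtain this from the triangle inequality, without convexity. Testing a proximal subproblem on the segment from the current iterate to a solution is a standard device for rates of convergence, used by Ruszczy\'nski \cite[Chapter 7]{Rusz} and Nesterov \cite{Nest}. Our contribution is the observation, which we have not found in the literature, that these two comparisons alone prove the theorem.

Section~\ref{sec2} fixes the terminology, Section~\ref{sec3} contains the proof, and Section~\ref{sec4} comments on the hypotheses.

\section{Notation and terminology}\label{sec2}

\subsection{Preliminaries on Riemannian Geometry}
Throughout, $M$ is a connected, complete, finite-dimensional Riemannian manifold. This includes every Hadamard manifold. By the Hopf--Rinow theorem \cite[Chapter 7]{doCarmo}, closed bounded subsets of $M$ are compact, and any two points $p,u$ are joined by a minimal geodesic $\gamma:[0,1]\to M$, for which $d(p,\gamma(t))=t\,d(p,u)$.

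For a nonempty closed set $C\subset M$, let $d_C(p):=\min_{u\in C}d(p,u)$; the minimum is attained by compactness. The triangle inequality gives
\begin{equation}\label{eq:tri}
d_C(p)-d(q,p)\le d_C(q),\qquad p,q\in M.
\end{equation}

\subsection{Convexity on Riemannian manifolds}
Convexity of $f:M\to\mathbb{R}$ means that, for every geodesic $\gamma:[0,1]\to M$,
\begin{equation}\label{eq:conv}
f(\gamma(t))\le(1-t)f(\gamma(0))+tf(\gamma(1)),\qquad 0\le t\le1.
\end{equation}
Such a function is continuous \cite[Chapter 3]{Udriste}. We need this only to know that $U$ is closed and that the iterates exist.

\section{Finite Termination under Weak Sharp Minima}\label{sec3}
From now on $f$ is convex and $U$ is nonempty. Subtracting a constant from $f$ changes neither $U$ nor the iteration, so we assume that
\[
\min f=0.
\]
Thus $f=0$ on $U$ and $f>0$ elsewhere. The function minimized in \eqref{eq:prox} is continuous and has bounded sublevel sets, so it has a minimizer. Let $\{p^k\}$ be any sequence satisfying \eqref{eq:prox}, that is,
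\begin{equation}\label{eq:test}
f(p^{k+1})+\lambda_k d^2(p^{k+1},p^k)\le f(q)+\lambda_k d^2(q,p^k),\qquad q\in M.
\end{equation}

\begin{definition}
With the normalization $\min f=0$, we call $U$ a set of weak sharp minimizers for Problem~\eqref{eq:P} with modulus $\alpha>0$ when
\begin{equation}\label{eq:sharp}
f(q)\ge\alpha\,d_U(q),\qquad q\in M.
\end{equation}
\end{definition}

The two comparisons are made in the next proposition.

\begin{proposition}\label{prop:key}
Assume \eqref{eq:sharp}. If $p^{k+1}\notin U$, then
\[
f(p^{k+1})\le f(p^k)-\frac{\alpha^2}{4\lambda_k}.
\]
\end{proposition}
\begin{proof}
Let $u$ be a point of $U$ nearest to $p^k$, and put
\[
D:=d(u,p^k)=d_U(p^k),\qquad r:=d(p^{k+1},p^k),\qquad s:=\frac{\alpha}{2\lambda_k}.
\]
Using in turn \eqref{eq:tri}, \eqref{eq:sharp}, and \eqref{eq:test} with $q=u$, we get
\[
\alpha(D-r)\le\alpha\,d_U(p^{k+1})\le f(p^{k+1})\le\lambda_k(D^2-r^2).
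\]
Since $f(p^{k+1})>0$, the last inequality gives $r<D$. Dividing by $D-r$ yields $\alpha\le\lambda_k(D+r)<2\lambda_kD$, that is, $s<D$.

We may therefore take the point $q$ at distance $s$ from $p^k$ on a minimal geodesic from $p^k$ to $u$. Using in turn \eqref{eq:test}, \eqref{eq:conv}, and $f(p^k)\ge\alpha D$, we get
\begin{align*}
f(p^{k+1})\le f(q)+\lambda_ks^2&\le\Big(1-\frac sD\Big)f(p^k)+\lambda_ks^2\\
&\le f(p^k)-\alpha s+\lambda_ks^2=f(p^k)-\frac{\alpha^2}{4\lambda_k}.\qedhere
\end{align*}
\end{proof}

We can now prove the main result, which contains the theorem of \cite{BC}.

\begin{theorem}\label{thm:main}
Let $U$ be a set of weak sharp minimizers for Problem~\eqref{eq:P} with modulus $\alpha>0$, and let $p^0\in M$. If $\sum_{k=0}^{\infty}1/\lambda_k=+\infty$, then the proximal point method terminates finitely: there is $N$ such that $p^k=p^N\in U$ for all $k\ge N$. In particular this holds if $0<\lambda_k\le\lambda_+$ for all $k$, and then one can take
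\[
N=\left\lceil\frac{4\lambda_+\,\big(f(p^0)-\min f\big)}{\alpha^2}\right\rceil.
\]
\end{theorem}
\begin{proof}
If $p^k\in U$, then \eqref{eq:test} with $q=p^k$ gives $p^{k+1}=p^k$. So the sequence is constant once it meets $U$. If $p^N\notin U$, then no earlier iterate lies in $U$, and Proposition~\ref{prop:key} gives
\[
0<f(p^N)\le f(p^0)-\frac{\alpha^2}{4}\sum_{k=0}^{N-1}\frac1{\lambda_k}.
\]
Hence $p^N\in U$ as soon as $\sum_{k=0}^{N-1}1/\lambda_k\ge4f(p^0)/\alpha^2$, which proves both assertions.
\end{proof}

\section{Final Remarks}\label{sec4}
The condition $\sum1/\lambda_k=+\infty$ cannot be weakened. For $f(p)=\alpha|p|$ on $\mathbb{R}$ one has $|p^{k+1}|=\max\{0,|p^k|-\alpha/(2\lambda_k)\}$, so if the series converges, a sequence starting far enough away never reaches $0$. The same example shows that the constant $4$ in Theorem~\ref{thm:main} is within a factor of two of the best possible. We have not tried to optimize it; in Euclidean space a sharper count, in terms of $d_U(p^0)$, is in \cite[Section 4]{PI}.

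Convexity entered Proposition~\ref{prop:key} only through the inequality $f(q)\le f(p^k)-\alpha s$, at the single distance $s$. For this reason the proof also applies where the subgradient and slope arguments do not. Take the staircase $f(p)=\lceil|p|\rceil$ on $\mathbb{R}$, with $\alpha=1$ and $\lambda_k=1/2$. Every point is a local minimizer, so the slope vanishes identically and step b) of the Introduction is false. Yet $s=1$ and $f(q)=f(p^k)-1$, so the two comparisons still give finite termination.

\end{document}
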